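# CONVERGENCE OF THE PARTIALLY SIMULTANEOUS HILDRETH METHOD WITHOUT FEASIBILITY OR ALMOST CYCLIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially simultaneous version of Hildreth's algorithm is studied on linear inequalities which may be inconsistent. For relaxation parameters bounded by a constant below 2, the primal iterates are shown to converge if every row receives infinite total weight and any two rows of a minimal infeasible subsystem have a limiting weight ratio, possibly 0 or ∞, in a uniform averaged sense. The limit is the minimum norm *layered* least squares solution. For two or more rows, these conditions are also necessary if the algorithm is to converge on all systems and solve the feasible ones.

AMS Subject Classification: 65F10, 90C20.
Key words: Quadratic programming, row-action method, inconsistent inequalities, layered least squares.

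**1. Introduction.** Large systems of linear inequalities built from measurements, as in image reconstruction, are often inconsistent, and one seldom knows this before a row-action method is started. It is therefore useful to know which ways of selecting and weighting the rows are safe for all data. We answer this question for Hildreth's method [9] of norm minimization over a polyhedron.

Lent and Censor [16] proved convergence of the sequential method with relaxation and almost cyclic control, for feasible systems. Iusem and De Pierro [12] introduced a fully simultaneous version with fixed weights. It converges also for infeasible systems, to the least squares solution of minimum norm; see [14] for general convex sets. Yang [23] combined the two in the *partially simultaneous iterative row-action* (PSIRA) algorithm. His convergence theorem has four assumptions: feasibility, almost cyclic control, relaxation parameters in a compact subset of $(0,2)$, and a positive lower bound for the nonzero weights. Later work on the feasible case includes the linear rates of Iusem and De Pierro [13]. Hundal and Deutsch [11] treated noncyclic orderings of Dykstra's algorithm, which for half spaces is the unrelaxed sequential Hildreth method.

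More is known about projection methods which carry no dual variables. For consistent problems, Aharoni and Censor [1] require of the weights only that those of each set have a divergent sum. For inconsistent problems, least squares solutions are approached by cyclic methods with small or vanishing relaxation; see Censor, Eggermont and Gordon [5], Censor, De Pierro and Zaknoon [4], and the review [7]. Under unrestricted control, boundedness of the iterates was proved by Aharoni, Duchet and Wajnryb [2] and Meshulam [17], with recent extensions by Bauschke and Tung [3] and Reem and Censor [18].

In this paper we remove or weaken all four of Yang's assumptions. Theorem 1 keeps only an upper bound on the steps and asks two things of the weights. Each row must receive infinite total weight, and rows of a common minimal infeasible subsystem must be *balanced* (Definition 1). The rows may be used on any number of different time scales. The limit is then a least squares solution in which the faster rows have priority. The convergence theorems of [12], [16] and [23] are special cases.

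Theorem 4 is the converse. For at least two rows and relaxation parameters at most $2-\varepsilon$, it completes a characterization of the parameter sequences for which the algorithm converges on all systems and solves the feasible ones. When all rows are used on one time scale, as in [23], Theorem 5 gives a necessary and sufficient condition for convergence on each individual system. We know of no earlier characterization of either kind for Hildreth's method. All results concern the primal sequence, and no rate of convergence is claimed.

**2. The PSIRA algorithm and its layered least squares solution.** Let $A$ be an $m\times n$ matrix with nonzero rows $a_i$, $i\in I\equiv\{1,\dots,m\}$, and let $b\in R^m$. The standard problem is

$$\min \tfrac12\|x\|^2\quad\text{such that } Ax\le b. \tag{2.1}$$

Its feasible set $S$ may be empty. The algorithm of [23] is the following.

**PSIRA Algorithm.**

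*Initialization:* $z^{(0)}\in R^m_+$ and $x^{(0)}=-A^tz^{(0)}$.

*Typical step:* given a nonempty $J_k\subset I$, a number $r^{(k)}>0$, and numbers $\lambda_i^{(k)}>0$, $i\in J_k$, with sum 1, put

$$x^{(k+1)}=x^{(k)}+\sum_{i\in J_k}c_i^{(k)}\lambda_i^{(k)}a_i,\qquad z^{(k+1)}=z^{(k)}-\sum_{i\in J_k}c_i^{(k)}\lambda_i^{(k)}e_i,$$

$$c_i^{(k)}=\min\Big\{z_i^{(k)}/\lambda_i^{(k)},\ r^{(k)}\frac{b_i-\langle a_i,x^{(k)}\rangle}{\|a_i\|^2}\Big\},$$

where the $e_i$ are the coordinate vectors of $R^m$.

Dividing $a_i$ and $b_i$ by $\|a_i\|$, and multiplying $z_i$ by it, leaves $\{x^{(k)}\}$ unchanged. *We therefore assume throughout that* $\|a_i\|=1$. Put $\lambda_i^{(k)}=0$ for $i\notin J_k$, and

$$w_i^{(k)}\equiv r^{(k)}\lambda_i^{(k)},\qquad g_i(x)\equiv\langle a_i,x\rangle-b_i .$$

With $u^+\equiv\max(0,u)$, the algorithm becomes

$$z_i^{(k+1)}=\big(z_i^{(k)}+w_i^{(k)}g_i(x^{(k)})\big)^+,\qquad x^{(k)}=-A^tz^{(k)}. \tag{2.2}$$

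For a sequence $\xi=\{\xi^{(k)}\}$ of numbers or vectors write $\xi(p,q)\equiv\sum_{k=p}^{q-1}\xi^{(k)}$. If $w$ is a nonnegative sequence with divergent sum, let

$$[\xi]_w\equiv\limsup_{p\to\infty}\ \sup_{q>p}\frac{\|\xi(p,q)\|}{1+w(p,q)} .$$

This is a seminorm, possibly infinite, and $[w]_w=1$. Directly from the definition,

$$[\xi]_w\le(1+[w']_w)\,[\xi]_{w'}\qquad\text{if }[w']_w<\infty. \tag{2.3}$$

The condition $[\xi]_w=0$ is a form of the Kushner–Clark condition of stochastic approximation [15], [21].

DEFINITION 1. Suppose $\sum_kw_i^{(k)}=\infty$ for all $i$. We write $i\succeq j$ if

$$[w_j-cw_i]_{w_i}=0\quad\text{for some } c\in[0,\infty).$$

The number $c$ is unique and is denoted by $\omega(j,i)$. The pair $\{i,j\}$ is *balanced* if $i\succeq j$ or $j\succeq i$.

DEFINITION 2. Two distinct rows *conflict* if both belong to an infeasible subsystem of $Ax\le b$ all of whose proper subsystems are feasible.

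REMARK 1. If $w_j^{(k)}/w_i^{(k)}$ has a limit in $[0,\infty]$, the pair is balanced. The two rows need not, however, be used at the same steps. Under cyclic single row control with $r^{(k)}\downarrow0$ and $\sum r^{(k)}=\infty$, we have $|w_j(p,q)-w_i(p,q)|\le r^{(p)}$, so all pairs are balanced.

LEMMA 1. (a) *If $i\succeq j$ and $j\succeq l$, then $i\succeq l$ and $\omega(l,i)=\omega(l,j)\omega(j,i)$.*

(b) *If $i\succeq j$, then $j\succeq i$ holds if and only if $\omega(j,i)>0$.*

**Proof.** Let $c=\omega(j,i)$, so that $[w_j]_{w_i}=c$.

(a) With $c'=\omega(l,j)$, (2.3) gives

$$[w_l-c'cw_i]_{w_i}\le(1+c)[w_l-c'w_j]_{w_j}+c'[w_j-cw_i]_{w_i}=0.$$

(b) If $c>0$, then $w_j(p,q)\ge cw_i(p,q)-\frac c2(1+w_i(p,q))$ for large $p$ and all $q>p$. Hence $[w_i]_{w_j}<\infty$, and (2.3) gives $[w_i-w_j/c]_{w_j}=0$. Conversely, if $j\succeq i$, then $c\,\omega(i,j)=1$ by (a). ∎

Thus $\succeq$ is a preorder. We call its equivalence classes *layers*. Number them $L_1,\dots,L_h$ in any way such that $i\succeq j$, $i\in L_\ell$, $j\in L_{\ell'}$ imply $\ell\le\ell'$. Choose $i_\ell\in L_\ell$ and put $\mu_i\equiv\omega(i,i_\ell)>0$ for $i\in L_\ell$.

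DEFINITION 3. Let $X_0=R^n$, and let $X_\ell$ be the set of minimizers of

$$\tfrac12\sum_{i\in L_\ell}\mu_i\,\big(g_i(x)^+\big)^2\quad\text{over } x\in X_{\ell-1}. \tag{2.4}$$

The point $\bar x$ of least norm in $X_h$ is the *minimum norm layered least squares solution*.

The term "layered least squares" is taken from Vavasis and Ye [20]. For prioritized constraint violations in augmented Lagrangian methods, see [22]. The next lemma shows that $\bar x$ exists and is unique.

LEMMA 2. *There is $v\in R^m_+$ such that each $X_\ell$ is the nonempty polyhedron $\{x\mid g_i(x)\le v_i,\ i\in L_1\cup\dots\cup L_\ell\}$, and $g_i(x)^+=v_i$ for $x\in X_\ell$, $i\in L_\ell$.*

**Proof.** Use induction on $\ell$. The vectors $(u_i)_{i\in L_\ell}$ for which some $x\in X_{\ell-1}$ has $g_i(x)\le u_i$, $i\in L_\ell$, form a nonempty polyhedron $U$. Let $(v_i)_{i\in L_\ell}$ be the unique minimizer of $\sum\mu_iu_i^2$ on $U$. It is nonnegative because its positive part lies in $U$. For $x\in X_{\ell-1}$ we have $(g_i(x)^+)_{i\in L_\ell}\in U$. By minimality this vector equals $(v_i)$ exactly when $g_i(x)\le v_i$ for all $i\in L_\ell$. Such points $x$ exist, and they are the minimizers of (2.4). ∎

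**3. Convergence theorem.** Our main result is the following.

THEOREM 1. *Assumptions:* (1) $\sum_kw_i^{(k)}=\infty$ *for every* $i\in I$,

(2) *there is $\varepsilon\in(0,2)$ such that $\big\|\sum_iw_i^{(k)}a_ia_i^t\big\|\le2-\varepsilon$ for all $k$, in the spectral norm, and*

(3) *every pair of conflicting rows is balanced.*

*Conclusion: For every $z^{(0)}\in R^m_+$, the sequence $\{x^{(k)}\}$ converges to the minimum norm layered least squares solution $\bar x$. If $S\ne\emptyset$, then* (3) *is vacuous and $\bar x$ is the solution of* (2.1).

REMARK 2. Assumption (2) holds whenever $r^{(k)}\le2-\varepsilon$. It allows larger relaxation parameters when the rows of a block are far from parallel, as is customary for other block methods [6]. The theorem also shows that, under its assumptions, $\bar x$ does not depend on the numbering chosen for the layers.

The proof in [16] and [23] rests on the monotonicity of the dual objective, which is unbounded when $S=\emptyset$. We shall regard (2.2) instead as an algorithm for a feasible system, carried out with small errors which need not be summable. The first task is to find a substitute for the dual objective which stays monotone under such errors. We use Hoffman's theorem [10] in the following form.

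THEOREM 2. *For every matrix $G$ there is a constant $\kappa_G$ such that, whenever $P=\{u\mid Gu\le c\}$ is nonempty, $\operatorname{dist}(u,P)\le\kappa_G\|(Gu-c)^+\|$ for all $u$.*

Let $f(z)\equiv\frac12\|A^tz\|^2+\langle b,z\rangle$, the negative of the dual objective, and let

$$T\equiv\Big\{t\in R^m_+\ \Big|\ \big\|\textstyle\sum_it_ia_ia_i^t\big\|\le2-\varepsilon\Big\}.$$

If $t\in T$ and $0\le t'\le t$, then $t'\in T$.

DEFINITION 4. A vector $\Delta\in R^m$ is a *$\delta$-step at $x$* if $\Delta_i=t_i(g_i(x)+\alpha_i)$ for all $i$, where $t\in T$ and $|\alpha_i|\le\delta$.

LEMMA 3. *There are $\delta_1>0$ and $C_1\ge2$, depending only on $A,b,\varepsilon$, such that for each $\delta\in(0,\delta_1]$ some function $F$ on $R^m$ has the following properties.*

(a) *$F(z)-f(z)$ depends only on $A^tz$, and $0\le F-f\le\frac12C_1^2\delta^2$.*

(b) *If $\Delta$ is a $\delta$-step at $x=-A^tz$, and $B=\{i\mid |g_i(x)|>C_1\delta\}$, then*

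$$F(z+\Delta)+\delta\sum_{i\in B}|\Delta_i|\le F(z). \tag{3.1}$$

*If $b=0$, this holds for all $\delta>0$.*

The function will be made flat in the $i$-th direction near the $i$-th hyperplane. This device is modelled on the convex sets used by Dupuis and Ishii [8] for the Skorokhod problem.

**Proof.** Let $H_i=\{x\mid g_i(x)=0\}$. A *flat* is a nonempty intersection of some of the $H_i$, the whole space included. There are $\kappa\ge1$ and $\sigma>0$ such that, for every flat $M$, every $i$ and every $x$,

$$\operatorname{dist}(x,M)+|g_i(x)|\ge\begin{cases}\kappa^{-1}\operatorname{dist}(x,M\cap H_i)&\text{if }M\cap H_i\neq\emptyset,\\ \sigma&\text{if }M\cap H_i=\emptyset.\end{cases} \tag{3.2}$$

The first case follows from Theorem 2. In the second case $g_i$ is a nonzero constant on $M$. Put

$$\gamma=\frac{\varepsilon}{8m}\le\frac14,\qquad \Theta=1+\kappa\Big(2+\frac2{\gamma^2}\Big),\qquad C_1=1+\frac{\Theta^{2n}}\gamma,\qquad \delta_1=\frac{\sigma}{\Theta^{n+1}}.$$

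The restriction $\delta\le\delta_1$ will be used only with the second case of (3.2), which does not occur if $b=0$.

With $x=-A^tz$ and $R_M=\delta\,\Theta^{\operatorname{codim}M}$, define

$$F_M(z)=f(z)+\tfrac12\big(R_M^2-\operatorname{dist}(x,M)^2\big),\qquad F=\max_MF_M .$$

Then $0\le F-f\le\frac12\Theta^{2n}\delta^2$, and (a) follows. Expanding the squared distance gives

$$F_M(z)=\tfrac12R_M^2+\max_{u\in M}\Big(-\sum_iz_ig_i(u)-\tfrac12\|u\|^2\Big).$$

Hence $F$ is convex, and $F_M$ does not depend on $z_i$ when $M\subset H_i$.

To prove (b), fix $z$ and $\alpha$. The left side of (3.1) is a convex function of $t$. Each $t\in T$ lies in a cube of the grid $4\gamma Z^m_+$, and at the vertices of this cube the spectral norm is at most $2-\varepsilon+4\gamma m$. It therefore suffices to prove (3.1) for

$$t\in4\gamma Z^m_+,\qquad \Big\|\sum_it_ia_ia_i^t\Big\|\le2-\frac\varepsilon2 .$$

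Let $J$ be the support of such a $t$, so that $4\gamma\le t_i\le2$ for $i\in J$. Put $z'=z+\Delta$, $x'=-A^tz'$ and $s=\sum_i|\Delta_i|$. The spectral bound gives $\|A^t\Delta\|^2\le(2-\varepsilon/2)\sum_{i\in J}\Delta_i^2/t_i$. Consequently

$$f(z)-f(z')=\sum_{i\in J}g_i(x)\Delta_i-\tfrac12\|A^t\Delta\|^2\ge\frac\varepsilon4\sum_{i\in J}\frac{\Delta_i^2}{t_i}-\delta s\ge\gamma s^2-\delta s. \tag{3.3}$$

Since $\|x'-x\|\le s$, we also have

$$\max\{|g_i(x)|,|g_i(x')|\}\le\frac s{4\gamma}+\delta+s\le\frac s\gamma+\delta\qquad(i\in J). \tag{3.4}$$

Suppose first that $J\cap B\ne\emptyset$. Then (3.4) gives $s\ge\Theta^{2n}\delta\ge3\delta/\gamma$. By (3.3),

$$F(z)-F(z')\ge\gamma s^2-\delta s-\tfrac12\Theta^{2n}\delta^2\ge\delta s,$$

which implies (3.1).

Suppose next that $J\cap B=\emptyset$. We must show $F(z')\le F(z)$. Choose $M$ with $F(z')=F_M(z')$. Since $F\ge f$, we have $\operatorname{dist}(x',M)\le R_M$. If $M\subset H_i$ for all $i\in J$, then $F(z')=F_M(z)\le F(z)$.

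Otherwise take $i\in J$ with $M\not\subset H_i$. We claim that

$$\operatorname{dist}(x',M)+|g_i(x')|\ge(\Theta-1)R_M/\kappa=(2+2/\gamma^2)R_M. \tag{3.5}$$

If $M\cap H_i=\emptyset$, this follows from (3.2) and $\delta\le\delta_1$. If $M'=M\cap H_i\ne\emptyset$, then $R_{M'}=\Theta R_M$, and $F_{M'}(z')\le F_M(z')$ yields $\operatorname{dist}(x',M')^2\ge(\Theta^2-1)R_M^2$. Again (3.5) follows from (3.2).

By (3.4) and $\delta\le R_M$, the left side of (3.5) is at most $2R_M+s/\gamma$. Hence $s\ge2R_M/\gamma$, and (3.3) gives $f(z)-f(z')\ge sR_M\ge R_M^2$. Therefore

$$F(z')\le f(z')+\tfrac12R_M^2\le f(z)\le F(z).\qquad∎$$

A first consequence is a version of the boundedness theorem of [2] and [17].

LEMMA 4. *There is $C_2>0$, depending only on $A$ and $\varepsilon$, with the following property. If $y^{(0)}=0$ and*

$$y^{(k+1)}=y^{(k)}-\sum_it_i^{(k)}\big(\langle a_i,y^{(k)}\rangle+\alpha_i^{(k)}\big)a_i\qquad(0\le k<q),$$

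*where $t^{(k)}\in T$, $|\alpha_i^{(k)}|\le\eta$ and $\eta>0$, then $\|y^{(q)}\|\le C_2\eta$.*

**Proof.** Apply Lemma 3 with $b=0$ and $\delta=\eta$, and call its constant $C_2$. We have $y^{(q)}=-A^tz$, where $z$ is reached from $0$ by $\eta$-steps. Hence $\frac12\|y^{(q)}\|^2=f(z)\le F(z)\le F(0)\le\frac12C_2^2\eta^2$. ∎

We now treat feasible systems with persistent errors.

LEMMA 5. *Let $S\neq\emptyset$, let $x^*$ solve* (2.1), *and let $D=\{d\in R^m_+\mid A^td=0,\ \langle b,d\rangle=0\}$. There are $\delta_2>0$ and $C_3$, depending only on $A,b,\varepsilon$, with the following property. Assume* (1) *and* (2), *let $0<\delta\le\delta_2$, and suppose that $z^{(0)}\ge0$ and*

$$z_i^{(k+1)}=\Big(z_i^{(k)}+d_i^{(k)}+w_i^{(k)}\big(g_i(x^{(k)})+\alpha_i^{(k)}\big)\Big)^+,\qquad x^{(k)}=-A^tz^{(k)},$$

*where $d^{(k)}\in D$ and $|\alpha_i^{(k)}|\le\delta$. Then $\limsup_k\|x^{(k)}-x^*\|\le C_3\delta$.*

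**Proof.** Take $\delta\le\delta_1$, and put $\Delta^{(k)}=z^{(k+1)}-z^{(k)}-d^{(k)}$. Since $z^{(k)}+d^{(k)}\ge0$,

$$\Delta_i^{(k)}=t_i^{(k)}\big(g_i(x^{(k)})+\alpha_i^{(k)}\big)\quad\text{with } 0\le t_i^{(k)}\le w_i^{(k)}.$$

So $\Delta^{(k)}$ is a $\delta$-step at $x^{(k)}$, and $x^{(k+1)}=x^{(k)}-A^t\Delta^{(k)}$. Adding $d^{(k)}$ to $z^{(k)}$ changes neither $A^tz^{(k)}$ nor $F$. By weak duality, $F\ge f\ge-\frac12\|x^*\|^2$ on $R^m_+$. Summing (3.1), we therefore find $p$ such that

$$\sum_{k\ge p}\ \sum_{i:\,|g_i(x^{(k)})|>C_1\delta}|\Delta_i^{(k)}|\le\delta. \tag{3.6}$$

Let $\Lambda=3C_2+2$. Among the $m+1$ numbers $\rho=C_1\delta\Lambda^j$, $0\le j\le m$, there is one for which no $|g_i(x^{(p)})|$ lies in $(\rho,\Lambda\rho]$. Fix it, and let $N=\{i\mid|g_i(x^{(p)})|\le\rho\}$. We show by induction that

$$\|x^{(k)}-x^{(p)}\|\le(\Lambda-1)\rho\qquad(k\ge p). \tag{3.7}$$

Suppose this holds for $p\le k<q$. For these $k$ and for $i\notin N$ we have $|g_i(x^{(k)})|>\rho\ge C_1\delta$. By (3.6), the vectors

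$$e^{(k)}=-\sum_{j=p}^{k-1}\sum_{i\notin N}\Delta_i^{(j)}a_i\qquad(p\le k\le q)$$

have norm at most $\delta$. The vectors $y^{(k)}=x^{(k)}-x^{(p)}-e^{(k)}$ satisfy $y^{(p)}=0$ and

$$y^{(k+1)}=y^{(k)}-\sum_{i\in N}t_i^{(k)}\Big(\langle a_i,y^{(k)}\rangle+g_i(x^{(p)})+\langle a_i,e^{(k)}\rangle+\alpha_i^{(k)}\Big)a_i .$$

The sum of the last three terms in the parentheses has modulus at most $\rho+2\delta\le3\rho$. Lemma 4 gives $\|x^{(q)}-x^{(p)}\|\le3C_2\rho+\delta\le(\Lambda-1)\rho$, which proves (3.7).

By (3.7), for $k\ge p$ we have $|g_i(x^{(k)})|\le\Lambda\rho$ if $i\in N$. If $i\notin N$, then $g_i(x^{(k)})$ has constant sign and modulus greater than $\rho\ge2\delta$. A positive sign would give $\Delta_i^{(k)}\ge\delta w_i^{(k)}$, contradicting (1) and (3.6). So the sign is negative. In particular, $g_i(x^{(k)})\le\Lambda\rho$ for all $i$ and all $k\ge p$.

Fix $d^*\in D$ with the largest possible support $E$. Since $\sum_id_i^*g_i(x)=0$ for all $x$, the last upper bound implies

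$$g_i(x^{(k)})\ge-\frac{\Lambda\rho}{d_i^*}\sum_jd_j^*\qquad(i\in E,\ k\ge p).$$

Let $P=N\cup E$. For $i\notin P$ and $k\ge p$ we have $d_i^{(k)}=0$ and $z_i^{(k+1)}\le(z_i^{(k)}-\delta w_i^{(k)})^+$. By (1), $z_i^{(k)}=0$ for large $k$.

As in [16], we now view the iterate as the exact solution of a perturbed problem. For large $k$, the pair $(x^{(k)},z^{(k)})$ solves

$$x=-A^tz,\quad z\ge0,\quad \langle a_i,x\rangle=c_i\ \ (i\in P),\quad \langle a_i,x\rangle\le c_i,\ z_i=0\ \ (i\notin P), \tag{3.8}$$

where $c_i=\langle a_i,x^{(k)}\rangle$ for $i\in P$ and $c_i=b_i$ otherwise. Since $\rho\le C_1\Lambda^m\delta$, we have $\|c-b\|\le C'\delta$, with $C'$ depending only on $A,b,\varepsilon$.

We finish by Robinson's argument [19]. For each of the finitely many sets $P$, the vectors $c$ for which (3.8) is solvable form a polyhedron, hence a closed set. So there is $\delta_2\in(0,\delta_1]$, depending only on $A,b,\varepsilon$, such that solvability for some $c$ with $\|c-b\|\le C'\delta_2$ implies solvability for $c=b$. Every solution with $c=b$ satisfies the Kuhn–Tucker conditions of (2.1), and so has $x=x^*$. Theorem 2, applied to (3.8) with $c=b$, gives $\|x^{(k)}-x^*\|\le C_3\delta$ for large $k$. ∎

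We return to the algorithm (2.2), with $S$ possibly empty. For $v\in R^m_+$ such that $S_v\equiv\{x\mid Ax\le b+v\}$ is nonempty, let $x_v$ be the point of least norm in $S_v$, and let

$$D_v\equiv\{d\in R^m_+\mid A^td=0,\ \langle b+v,d\rangle=0\}.$$

The following error estimate does not require assumption (3).

THEOREM 3. *Let $S_v\ne\emptyset$. There are $\delta_0>0$ and $C$, depending only on $A,b,v,\varepsilon$, with the following property. If* (1) *and* (2) *hold, and some sequence $d^{(k)}\in D_v$ satisfies*

$$\delta^*\equiv\max_i\,[v_iw_i-d_i]_{w_i}<\delta_0,$$

*then $\limsup_k\|x^{(k)}-x_v\|\le C\delta^*$ for every $z^{(0)}\in R^m_+$.*

**Proof.** Let $\delta_2,C_3$ be the constants of Lemma 5 for the right-hand side $b+v$. Put $\delta_0=\delta_2/(2m+1)$ and $\xi_i=v_iw_i-d_i$. Fix $\delta\in(\delta^*,\delta_0)$, and choose $K$ such that

$$|\xi_i(p,q)|\le\delta\,(1+w_i(p,q))\qquad(K\le p<q,\ i\in I).$$

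We first decompose $\xi_i$ in the manner of [21]. Let $\beta_i^{(K)}=0$ and

$$\beta_i^{(k+1)}=\beta_i^{(k)}+\xi_i^{(k)}-w_i^{(k)}\alpha_i^{(k)},$$

where $\alpha_i^{(k)}\in[-\delta,\delta]$ is chosen to minimize $|\beta_i^{(k+1)}|$. Then $\beta_i^{(k+1)}\le(\beta_i^{(k)}+\xi_i^{(k)}-\delta w_i^{(k)})^+$. By induction,

$$\beta_i^{(q)}\le\max_{K\le p<q}\big(\xi_i(p,q)-\delta w_i(p,q)\big)^+\le\delta .$$

By symmetry, $|\beta_i^{(q)}|\le\delta$.

Put $\phi_i^{(k)}=d_i^{(k)}+w_i^{(k)}\big(g_i(x^{(k)})-v_i+\alpha_i^{(k)}\big)$. For $k\ge K$, the recursion (2.2) reads

$$z_i^{(k+1)}-\beta_i^{(k+1)}=\max\big\{-\beta_i^{(k+1)},\ z_i^{(k)}-\beta_i^{(k)}+\phi_i^{(k)}\big\}.$$

Compare it with the recursion

$$\tilde z^{(K)}=z^{(K)},\qquad \tilde z_i^{(k+1)}=\max\{0,\ \tilde z_i^{(k)}+\phi_i^{(k)}\}.$$

A maximum changes by at most $\delta$ when each of its arguments does. Hence, by induction, $|z_i^{(k)}-\beta_i^{(k)}-\tilde z_i^{(k)}|\le\delta$. So $\tilde x^{(k)}=-A^t\tilde z^{(k)}$ satisfies $\|\tilde x^{(k)}-x^{(k)}\|\le2m\delta$.

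It follows that $\{\tilde z^{(k)}\}_{k\ge K}$ obeys the recursion of Lemma 5 for the system $Ax\le b+v$, with errors of modulus at most $(2m+1)\delta$. Therefore

$$\limsup_k\|x^{(k)}-x_v\|\le\big(2m+(2m+1)C_3\big)\delta .$$

Let $\delta\downarrow\delta^*$. ∎

It remains to construct the vectors $d^{(k)}$. Take $v$ from Lemma 2, so that $X_h=S_v$ and $\bar x=x_v$.

LEMMA 6. *For each $\ell$ there is $y^\ell\in D_v$ such that*

(a) *$y_i^\ell=\mu_iv_i$ for $i\in L_\ell$, and $y_i^\ell=0$ for $i$ in the later layers;*

(b) *if $i$ is in an earlier layer and $y_i^\ell>0$, then $i$ conflicts with a row of $L_\ell$.*

**Proof.** The point $\bar x$ minimizes the differentiable function (2.4) subject to the linear constraints $g_i(x)\le v_i$, $i\in L_1\cup\dots\cup L_{\ell-1}$. The gradient there is $\sum_{i\in L_\ell}\mu_iv_ia_i$. The Kuhn–Tucker conditions give $y\ge0$ satisfying (a) and $A^ty=0$, with $g_i(\bar x)=v_i$ whenever $y_i>0$.

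Write $y$ as a sum of generators of extreme rays of the pointed cone $\{u\ge0\mid A^tu=0\}$. Each summand $u$ is supported in the support of $y$. Hence $\langle b+v,u\rangle=\langle A\bar x,u\rangle=0$, and $u\in D_v$. Let $y^\ell$ be the sum of those summands whose support meets $L_\ell$. Then $y^\ell\in D_v$, and (a) holds.

If a summand $u$ has $u_j>0$ with $j\in L_\ell$, then $v_j>0$, so $\langle b,u\rangle=-\langle v,u\rangle<0$. The rows in the support of $u$ therefore form an infeasible subsystem. By extremality, the only linear relations among these rows are the multiples of $u$. Every proper subsystem thus has linearly independent rows and is feasible. This proves (b). ∎

**Proof of Theorem 1.** Put

$$d^{(k)}=\sum_{\ell=1}^hw_{i_\ell}^{(k)}\,y^\ell\in D_v .$$

For $i\in L_\ell$, Lemma 6(a) gives

$$v_iw_i-d_i=v_i\,(w_i-\mu_iw_{i_\ell})-\sum_{\ell'>\ell}y_i^{\ell'}w_{i_{\ell'}} .$$

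By Lemma 1, $\omega(i_\ell,i)=1/\mu_i$, so $[w_i-\mu_iw_{i_\ell}]_{w_i}=0$.

Suppose $\ell'>\ell$ and $y_i^{\ell'}>0$. By Lemma 6(b) and assumption (3), the pair $\{i,j\}$ is balanced for some $j\in L_{\ell'}$. The numbering of the layers excludes $j\succeq i$. Hence $i\succeq j\succeq i_{\ell'}$. Since $i$ and $i_{\ell'}$ lie in different layers, Lemma 1 gives $\omega(i_{\ell'},i)=0$, that is, $[w_{i_{\ell'}}]_{w_i}=0$.

Thus $\delta^*=0$ in Theorem 3, and $x^{(k)}\to x_v=\bar x$. If $S\ne\emptyset$, no rows conflict and $v=0$, so $\bar x$ solves (2.1). ∎

Theorem 3 also yields a counterpart for Hildreth's method of the strong underrelaxation theorem of [5].

COROLLARY 1. *Let $\{\lambda^{(k)}\}$ have period $\tau$, and let the mean $\mu_i$ of $\lambda_i^{(k)}$ over a period be positive for all $i$. Let $r^{(k)}\le2-\varepsilon$ be nonincreasing, with limit $r_\infty$ and divergent sum. Let $x_\mu$ be the minimizer of $\sum_i\mu_i(g_i(x)^+)^2$ of least norm. There are $r_0>0$ and $C'$, depending only on $A,b,\mu,\tau,\varepsilon$, such that*

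$$\limsup_k\|x^{(k)}-x_\mu\|\le C'r_\infty\qquad\text{if }r_\infty<r_0 .$$

*In particular, $x^{(k)}\to x_\mu$ if $r_\infty=0$, however slowly $r^{(k)}$ decreases.*

**Proof.** The proofs of Lemmas 2 and 6 apply to any ordered partition with positive weights. Use the single layer $I$ with weights $\mu_i$, and put $d^{(k)}=r^{(k)}y^1$. Abel summation gives $|w_i(p,q)-\mu_ir(p,q)|\le\tau r^{(p)}$. Hence (1) holds and $[v_iw_i-d_i]_{w_i}\le\tau v_ir_\infty$. Apply Theorem 3. ∎

**4. Converse theorems.** We first show that neither (1) nor the balance of any single conflicting pair can be dispensed with.

THEOREM 4. *Assumptions: $m\ge2$, and the sequences $\{r^{(k)}\}$, $\{\lambda^{(k)}\}$ are given, with $r^{(k)}\le2-\varepsilon$ for some $\varepsilon>0$.*

*Conclusion:* (a) *If* (1) *fails, there are a feasible system in $R^2$ and a starting vector for which $\{x^{(k)}\}$ does not converge to the solution of* (2.1).

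(b) *If* (1) *holds and $\{i,j\}$ is not balanced, there is a system in $R^2$, with $\{i,j\}$ as its only conflicting pair, on which $\{x^{(k)}\}$ diverges for every starting vector.*

(c) *The algorithm converges for all systems with $m$ rows and all starting vectors, and to the solution of* (2.1) *whenever $S\ne\emptyset$, if and only if* (1) *holds and all pairs are balanced.*

**Proof.** (a) Let $\sum_kw_i^{(k)}<\infty$, and choose $\theta\in(0,\pi/2)$ with $\sin\theta\sum_kw_i^{(k)}\le\frac12$. Take $b=0$, $a_i=(-\cos\theta,-\sin\theta)$, and $a_j=(1,0)$ for $j\ne i$. The solution is $0$. Let $z_i^{(0)}=1$, let $z_j^{(0)}=\cos\theta$ for one $j\neq i$, and let the other components vanish. Then $x^{(0)}=(0,\sin\theta)$.

Each step multiplies $x^{(k)}$ by a matrix $\mathrm{Id}-\sum_jt_ja_ja_j^t$ with $0\le t\le w^{(k)}$, and this matrix has norm at most 1. Hence $\|x^{(k)}\|\le\sin\theta$ and $|z_i^{(k+1)}-z_i^{(k)}|\le w_i^{(k)}\sin\theta$. The second coordinate of $x^{(k)}$ is therefore $z_i^{(k)}\sin\theta\ge\frac12\sin\theta$ for all $k$.

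(b) Let row $i$ be $x_1\le0$, let row $j$ be $-x_1\le-1$, and let all other rows be $x_2\le0$. The first coordinate of $x^{(k)}$ is $s^{(k)}=z_j^{(k)}-z_i^{(k)}$. We show that if $s^{(k)}\to s$, then the pair is balanced.

If $0<s<1$, both rows are violated for large $k$, and

$$s^{(k+1)}-s^{(k)}=(1-s)w_j^{(k)}-sw_i^{(k)}-(w_i^{(k)}+w_j^{(k)})(s^{(k)}-s).$$

Summation gives $[(1-s)w_j-sw_i]_{w_i+w_j}=0$. In particular, for large $p$ and all $q>p$,

$$(1-s)w_j(p,q)\le sw_i(p,q)+\tfrac{1-s}2\big(1+w_i(p,q)+w_j(p,q)\big).$$

So $[w_i+w_j]_{w_i}<\infty$, and (2.3) gives $i\succeq j$ with $\omega(j,i)=s/(1-s)$.

If $s\le0$, take any $\eta\in(0,\frac12)$. For large $k$ we have $s^{(k)}\le\eta$, and (2.2) gives $s^{(k+1)}-s^{(k)}\ge\frac12w_j^{(k)}-\eta w_i^{(k)}$. Summation gives $[w_j]_{w_i}\le2\eta$. Since $\eta$ is arbitrary, $i\succeq j$ with $\omega(j,i)=0$.

If $s\ge1$, the same argument applied to $1-s^{(k)}$ gives $j\succeq i$.

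(c) Combine (a), (b) and Theorem 1. ∎

On a particular system the algorithm may converge although (3) fails. When all rows are used on one time scale, the exact condition is the following.

THEOREM 5. *Assumptions:* (1), (2), *and $[r]_{w_i}<\infty$ for all $i\in I$.*

*Conclusion: The following are equivalent.*

(a) *$\{x^{(k)}\}$ converges for some $z^{(0)}\in R^m_+$.*

(b) *$\{x^{(k)}\}$ converges for every $z^{(0)}\in R^m_+$.*

(c) *There is $x\in R^n$ such that the vectors $G^{(k)}=\sum_iw_i^{(k)}g_i(x)^+a_i$ satisfy $[G]_r=0$.*

*In this case the limit is $x_v$, where $v=(Ax-b)^+$.*

**Proof.** Clearly (b) implies (a).

Assume (a). Let $x$ be the limit and $v=(Ax-b)^+$. If $g_i(x)<0$, then (1) and (2.2) give $z_i^{(k)}=0$ for large $k$. If $g_i(x)=0$, then $|z_i^{(k+1)}-z_i^{(k)}|\le w_i^{(k)}|g_i(x^{(k)})|$. If $g_i(x)>0$, no truncation occurs in (2.2) for large $k$. In all cases

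$$z_i^{(k+1)}-z_i^{(k)}=w_i^{(k)}(v_i+o(1)).$$

Hence $G^{(k)}=x^{(k)}-x^{(k+1)}+o(1)\,r^{(k)}$, and summation gives (c).

Assume (c), and let $v=(Ax-b)^+$, so that $x\in S_v$. The cone

$$D'=\{d\ge0\mid A^td=0,\ d_i=0\text{ whenever }v_i=0\}$$

lies in $D_v$, since $\langle b+v,d\rangle=\langle Ax,d\rangle=0$ on it. Fix $\eta>0$. Let $k_0=0$, and let $k_{j+1}$ be the least index with $r(k_j,k_{j+1})\ge\eta$.

The vector $u^j=(v_iw_i(k_j,k_{j+1}))_{i\in I}$ satisfies all the conditions defining $D'$ except possibly $A^tu^j=0$. By (c) and $r(k_j,k_{j+1})\ge\eta$,

$$\|A^tu^j\|=\|G(k_j,k_{j+1})\|=o(1)\,r(k_j,k_{j+1})\qquad(j\to\infty).$$

Let $d^{(k)}$ be the point of $D'$ nearest to $u^j$ when $k=k_{j+1}-1$, and let $d^{(k)}=0$ for all other $k$. Put $\xi_i=v_iw_i-d_i$. Theorem 2 gives $\xi_i(k_j,k_{j+1})=o(1)\,r(k_j,k_{j+1})$. Also $0\le\xi_i(k_j,p)\le\eta v_i$ for $k_j\le p<k_{j+1}$. Therefore, as $p\to\infty$ and uniformly in $q>p$,

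$$|\xi_i(p,q)|\le\eta v_i+o(1)\big(\eta+r(p,q)\big).$$

Since $[r]_{w_i}<\infty$, it follows that $[\xi_i]_{w_i}\le\eta v_i$. The constants of Theorem 3 do not depend on $\eta$. Letting $\eta\downarrow0$, we obtain $x^{(k)}\to x_v$ for every $z^{(0)}$. ∎

REMARK 3. Keep all of Yang's assumptions except feasibility: the control is almost cyclic, $\varepsilon_1\le r^{(k)}\le2-\varepsilon_2$, and $\lambda_i^{(k)}>\varepsilon_3$ for $i\in J_k$, with positive constants $\varepsilon_1,\varepsilon_2,\varepsilon_3$. Then Theorem 5 applies, and $[G]_r=0$ is equivalent to $G^{(k)}\to0$. In this setting the PSIRA algorithm converges if and only if there is a point $x$ such that

$$\lim_{k\to\infty}\ \sum_{i\in J_k}\lambda_i^{(k)}\big(\langle a_i,x\rangle-b_i\big)^+a_i=0 .$$

The theorem of [23] is the case $x\in S$.
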